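# On Chaos of Conservative Replicator Dynamics with Five or More Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conservative (zero-sum) replicator dynamics in which all $n$ strategies coexist. For $n=4$, Yin, Chen and Sinopoli showed that each interior trajectory is an equilibrium or a stable periodic orbit. We prove that four is the largest number of strategies for which this behavior is typical. For all $m\ge2$ and $n\ge 2m+1$, almost every coexistent skew-symmetric payoff matrix of rank $2m$ generates Smale horseshoes in every neighborhood of every interior equilibrium. Among the coexistent matrices of that rank, topological entropy is therefore positive on an open set of full measure. An analogous result holds for two-population zero-sum games with an interior equilibrium and, once the value is subtracted, rank at least two. The proof shows that separatrices split without estimating the splitting. We continue it analytically from the given game to an automorphism of $\mathbb C^2$, for which it cannot vanish.

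## 1 Introduction

A population playing a symmetric zero-sum game is described by a point $x$ of the simplex $\Delta^{n-1}$ and a skew-symmetric matrix $A\in\mathbb R^{n\times n}$. Its replicator dynamics is
$$\dot x_i=x_i(Ax)_i,\qquad i=1,\dots,n. \tag{1}$$
The dynamics is *coexistent* if each interior trajectory stays away from the boundary. This holds exactly when the set of interior equilibria
$$K:=\operatorname{null}(A)\cap\operatorname{int}\Delta^{n-1}$$
is nonempty. Each $z\in K$ then gives a first integral $\phi_z(x):=-\sum_i z_i\ln(x_i/z_i)$, and almost every trajectory is recurrent [2, 3]. These facts leave open what the recurrent motion looks like.

### 1.1 Scope and main contributions

Yin, Chen and Sinopoli [1] settled this question for $n=4$. There, coexistence forces a nonzero $A$ to have rank two, and two of the functions $\phi_z$ confine each nonconstant interior trajectory to a stable periodic orbit. They note how little is known about phase portraits with more strategies.

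For $n\ge5$, a typical coexistent matrix has rank $2\lfloor (n-1)/2\rfloor\ge4$. Our contributions are as follows.

1. In every dimension and every rank at least four, almost every coexistent game has horseshoes accumulating on all of its interior equilibria (Theorem 1).
2. Such games have positive topological entropy, unstable periodic orbits and non-recurrent trajectories arbitrarily near equilibrium. Every strongly connected tournament on five or more nodes is the digraph of such a game (Corollary 2).
3. The conclusion of item 1 extends to two populations. It holds, in particular, for almost every $n\times n$ zero-sum game with $n\ge3$ and a fully mixed equilibrium (Theorem 3).

Chaos here means the presence of a horseshoe. We make no claim about the volume occupied by chaotic trajectories.

### 1.2 Literature review

The Hamiltonian structure of zero-sum replicator dynamics is classical [2, 4]. Chaos was observed numerically in two-population rock–paper–scissors by Sato, Akiyama and Farmer [5]. See [6, 7] for recent numerical evidence in conservative Lotka–Volterra systems and for integrable families.

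The closest rigorous results concern particular systems. Duarte, Fernandes and Oliva [8] studied non-integrability in a four-species food chain. Alishah, Duarte and Peixe [9, 10] found horseshoes in explicit conservative replicator and polymatrix examples, on high energy levels near the boundary. Our result concerns almost every game and arbitrarily low energy.

Zehnder [11] proved that homoclinic points generically accumulate on an elliptic fixed point of an area-preserving map. That theorem uses an infinite-dimensional space of perturbations, whereas (1) has finitely many parameters. For a given family, the obstacle is that the splitting of separatrices is exponentially small [12].

Analytic dependence on a parameter has been used before to obtain generic splitting; see, e.g., [13]. We also borrow the resonant bifurcation of Meyer [14], Lin's method [15], and Ushiki's theorem on entire maps [16]. The new steps are a deformation of games to an entire map that preserves a resonance, and an induction that handles any number of degrees of freedom.

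Section 2 states the main result. Section 3 studies a resonance of a symplectic map, and Section 4 applies this to a forced oscillator. Section 5 connects games to that oscillator and completes the proof. Section 6 concludes.

### 1.3 Notation

Let $\mathcal M_{n,m}$ be the set of skew-symmetric $n\times n$ matrices of rank $2m$ with $K\neq\varnothing$. It is open in the manifold of skew-symmetric matrices of that rank. On any manifold, "almost every" refers to Lebesgue measure in charts. As in [1], the digraph $\mathcal G_A$ has an edge $(i,j)$ when $a_{ij}<0$.

A *horseshoe* of a local diffeomorphism is a compact hyperbolic set of some iterate, on which that iterate is conjugate to the full shift on two symbols. Horseshoes persist under $C^1$-small perturbations.

We write $O_k$ for terms of degree at least $k$, and $\mathbb J:=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

## 2 Chaos under Coexistence

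For $z\in K$ and $E>0$, define the invariant sets
$$\mathcal L_z:=\{x\in\operatorname{int}\Delta^{n-1}\mid \ln x-\ln z\in\operatorname{range}(A)+\mathbb R\mathbf 1\},\qquad \Sigma_{z,E}:=\mathcal L_z\cap\{\phi_z=E\}.$$
A horseshoe of (1) is the union of the trajectories through a horseshoe of a Poincaré map on some $\Sigma_{z,E}$.

**Theorem 1.** *Let $m\ge2$ and $n\ge2m+1$. The following items hold:*

1. *For almost every $A\in\mathcal M_{n,m}$ and almost every $z\in K$ (the unique one if $n=2m+1$), there are arbitrarily small $E>0$ such that $\Sigma_{z,E}$ contains a horseshoe. For such $A$, every neighborhood of every point of $K$ contains a horseshoe.*
2. *The matrices for which (1) has a horseshoe form an open subset of $\mathcal M_{n,m}$ of full measure.*

We first recall the Hamiltonian form of (1). Set $d:=m-1$, $r_i:=\sqrt{z_i}$ and $D_r:=\operatorname{diag}(r)$. The skew-symmetric matrix $D_rAD_r$ annihilates the unit vector $r$. Hence
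$$A=D_r^{-1}W\Omega W^\top D_r^{-1},\qquad \Omega=\operatorname{diag}(\omega_0\mathbb J,\dots,\omega_d\mathbb J),\quad\omega_j>0, \tag{2}$$
where $W$ consists of the first $2m$ columns of an orthogonal matrix $R$ with last column $r$. Conversely, any such $R$ and $\Omega$, with $r$ positive, define a pair $(A,z)$.

**Lemma 1.** *For $u=(q_0,p_0,\dots,q_d,p_d)$, let*
$$H(u):=\ln\sum_i z_ie^{(Wu)_i/r_i},\qquad x_i(u):=z_ie^{(Wu)_i/r_i-H(u)}.$$
*Then $u\mapsto x(u)$ conjugates $\dot u=\Omega\nabla H(u)$ to (1) on $\mathcal L_z$, and $\phi_z(x(u))=H(u)$.*

*Proof.* Since $W^\top r=0$, the map is a diffeomorphism onto $\mathcal L_z$ and $\phi_z(x(u))=H(u)$. Since $\nabla H=W^\top D_r^{-1}x$ and $H$ is conserved, $\frac{d}{dt}\ln x=D_r^{-1}W\dot u=Ax$. ∎

The function $H$ is proper and strictly convex, so the sets $\Sigma_{z,E}$ are spheres that shrink to $z$ as $E\to0$. For $m=1$ they are circles, so the rank hypothesis is necessary. Exceptional matrices also exist in higher rank, for example the direct sum of two rock–paper–scissors games.

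**Corollary 2.** *Let $m\ge2$ and $n\ge 2m+1$.*

1. *For almost every $A\in\mathcal M_{n,m}$, every neighborhood of an interior equilibrium contains a compact invariant set of positive topological entropy, infinitely many unstable periodic orbits, and non-recurrent trajectories.*
2. *For almost every $A\in\mathcal M_{n,m}$ and almost every $z\in K$, the flow on $\mathcal L_z$ does not have $m$ functionally independent analytic first integrals near $z$.*
3. *If $m=\lfloor(n-1)/2\rfloor$, each strongly connected tournament on $n$ nodes equals $\mathcal G_A$ on a nonempty open subset of $\mathcal M_{n,m}$. Item 1 holds almost everywhere on that subset.*

*Proof.* Item 1 lists properties of a horseshoe.

For item 2, the $\omega_j$ are rationally independent for almost every $(A,z)$. By Ito's theorem [19], $m$ independent analytic integrals near a nonresonant equilibrium give a convergent Birkhoff normalization. All nearby motion would then be quasi-periodic.

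For item 3, add up the skew adjacency matrices of all directed cycles of the tournament. The sum has the required digraph and annihilates $\mathbf 1$. A small perturbation within $\{A\mathbf 1=0\}$ has maximal rank and the same signs. ∎

Here is a sketch of the proof of Theorem 1. We start from a small periodic orbit and pass through $d$ resonant bifurcations, each of which makes one more pair of multipliers hyperbolic. At the last one, a holomorphic function $D$ measures the gap between two separatrices, and $D\not\equiv0$ gives a horseshoe. If a set of games of positive measure had no small horseshoes, then $D$ would vanish identically, also for complex parameters. We continue this identity to a forced oscillator and then to an entire map, where it is false.

## 3 System Behavior near a Resonance

### 3.1 Reduction to a pendulum

Fix a prime $\ell\ge5$ and a primitive $\ell$-th root of unity $\zeta$. Let $F$ be a holomorphic symplectic map near a fixed point $0\in\mathbb C^{2d}$. It depends holomorphically on parameters $\sigma$ and $\delta$, with $\delta$ near $0$. We assume:

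- $DF(0)$ has simple eigenvalues $(\zeta e^{\mathrm i\delta})^{\pm1}$, with eigenvectors $e_\pm$;
- its restriction $B$ to the complementary spectral subspace has no $\ell$-th root of unity as an eigenvalue.

The Poincaré–Dulac procedure gives polynomial maps $\Psi:\mathbb C^2\to\mathbb C^{2d}$ and $G:\mathbb C^2\to\mathbb C^2$ of degree at most $\ell$ with
$$\Psi(w_+,w_-)=w_+e_++w_-e_-+O_2,\qquad F\circ\Psi=\Psi\circ G+O_{\ell+1},$$
where $G$ commutes with $(w_+,w_-)\mapsto(\zeta w_+,\zeta^{-1}w_-)$. We require that the $(e_+,e_-)$-component of $\Psi$ have no nonlinear monomial commuting with this rotation. Then $\Psi$ and $G$ are unique and holomorphic in the parameters. With $I:=w_+w_-$,
$$G_\pm=\zeta^{\pm1}w_\pm e^{\pm \mathrm i\psi(I)}+b_\mp w_\mp^{\ell-1}+O_\ell,\qquad \psi(I)=\delta+b_0I+\cdots, \tag{3}$$
where $\psi$ is a polynomial of degree at most $(\ell-3)/2$.

The two exponentials in (3) are reciprocal because $G$ preserves, up to $O_\ell$, the area form pulled back by $\Psi$. Indeed, through degree $\ell-3$, the density of this form must be a function of $I$. If $G$ multiplied $I$ by $1+cI^j+\cdots$, with $2j\le\ell-3$, the form would be multiplied by $1+(j+1)cI^j+\cdots$. So $c=0$.

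The resonance is *nondegenerate* if $b_0b_+b_-\ne0$ at $\delta=0$. The degenerate parameters $\sigma$ form an analytic set. Multiplying $e_\pm$ by $c_\pm$ multiplies $b_0b_\pm$ by $c_\pm^\ell$. In the nondegenerate case we can therefore normalize the eigenvectors by
$$\ell^3\zeta^{\pm1}b_0b_\pm=\pm\frac1{2\mathrm i}. \tag{4}$$
This determines them up to $\ell$-th roots of unity, so a choice continues along any path of nondegenerate parameters. For real $F$ and real $\delta$, we can and do choose $e_-=\overline{e_+}$. Then $\psi$ is real.

For small $\varepsilon>0$, put $h:=\varepsilon^{\ell/2}$ and choose $\delta$ so that $\psi(\varepsilon^2)=0$. Thus
$$\delta=\delta(\sigma,\varepsilon)=-b_0\varepsilon^2+O(\varepsilon^4). \tag{5}$$
Give the point $\Psi(w_+,w_-)+\varepsilon^\ell y$, with $y$ in the complementary subspace, the coordinates $(\theta,J,y)$ defined by
$$I=\varepsilon^2+\frac{hJ}{\ell^2b_0},\qquad w_\pm=\sqrt I\,e^{\pm \mathrm i\theta/\ell}.$$

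For the rest of this section, the resonance is nondegenerate and $\varepsilon$ is sufficiently small. All bounds, including the one on $\varepsilon$, are uniform over compact families of such maps. Compactness refers to uniform convergence on a fixed complex neighborhood of the fixed point and of $\delta=0$.

**Lemma 2.** *On bounded complex sets of $(\theta,J,y)$, the map $\Phi:=F^\ell$ has the form*
$$\Phi(\theta,J,y)=\big(\theta+hJ+O(h\sqrt\varepsilon),\; J+h\sin\theta+O(h\sqrt\varepsilon),\; B^\ell y+O(\varepsilon)\big), \tag{6}$$
*with the same error bounds for derivatives. It has unique fixed points $P_0$ near $(0,0,0)$ and $P_1$ near $(2\pi,0,0)$, and they lie on one orbit of $F$. Two of their eigenvalues are $1\pm h+o(h)$. The others are within $o(1)$ of those of $B^\ell$.*

*Proof.* In unscaled coordinates, one step of $F$ differs from $(G,B)$ by $O(\varepsilon^{\ell+1})$. By (3), it multiplies $w_\pm$ by $\zeta^{\pm1}e^{\pm \mathrm i\psi(I)}(1+O(\varepsilon^{\ell-2}))$, where $\psi(I)=hJ/\ell^2+O(h\varepsilon^2)$. It adds to $I$ the quantity
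$$\zeta b_+w_+^\ell+\zeta^{-1}b_-w_-^\ell+O(\varepsilon^{\ell+1})=\frac{h^2}{\ell^3b_0}\big(\sin\theta+O(\sqrt\varepsilon)\big).$$
Here we used (4) and $h/\varepsilon^2\le\sqrt\varepsilon$. Summing over $\ell$ steps, and using $\varepsilon^{\ell-2}\le h\sqrt\varepsilon$, gives (6). Cauchy's estimates bound the derivatives.

Divide the first two components of $\Phi-\mathrm{id}$ by $h$. The result tends to $(J,\sin\theta,(B^\ell-\mathrm{Id})y)$, which has nondegenerate zeros at $(0,0,0)$ and $(2\pi,0,0)$. This gives $P_0$ and $P_1$. If $\zeta^j=e^{2\pi \mathrm i/\ell}$, uniqueness gives $P_1=F^j(P_0)$.

Finally, $h^{-2}\det(D\Phi(P_0)-(1+h\lambda)\mathrm{Id})$ tends to $(\lambda^2-1)\det(B^\ell-\mathrm{Id})$. Rouché's theorem gives the two eigenvalues near $1$, and continuity gives the others. ∎

### 3.2 The splitting function

Assume now that $B$ has no eigenvalue on the unit circle. This is vacuous if $d=1$. Let $\gamma(t):=(4\arctan e^t,\,2/\cosh t)$ be the separatrix of $\dot\theta=J$, $\dot J=\sin\theta$.

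**Lemma 3.** *There are $\varrho>0$ and a disc $\Theta$ about $\pi$, independent of $\varepsilon$, with the following property. For each $\theta\in\Theta$, there is a unique pair of half-orbits $(X_k^+)_{k\ge0}$ and $(X_k^-)_{k\le0}$ of $\Phi$ such that:*

- *$X^\pm_k$ is within distance $\varrho$ of $(\gamma(kh),0)$;*
- *$X_0^+$ and $X_0^-$ have first coordinate $\theta$ and the same $y$-coordinate.*

*They converge to $P_1$ and $P_0$, respectively. The difference $D(\theta):=J(X_0^+)-J(X_0^-)$ is holomorphic in $(\theta,\sigma)$ and continuous in $F$.*

*Proof.* Use the coordinate $L:=J-2\sin(\theta/2)$, and let $\vartheta_k$ be the deviation of the angle from that of $\gamma(kh)$. With $T_k:=\tanh(kh)$, the orbit equations become
$$\begin{aligned}
\vartheta_{k+1}&=(1-hT_k)\vartheta_k+hL_k+hR^1_k,\\
L_{k+1}&=(1+hT_k)L_k+hR^2_k,\\
y_{k+1}&=B^\ell y_k+R^3_k.
\end{aligned}$$
On the ball of radius $\varrho$, the remainders are $O(\varrho^2+\sqrt\varepsilon)$, with Lipschitz constants $O(\varrho+\sqrt\varepsilon)$.

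Treat the remainders as given bounded sequences. Solve for $L$ backward from $+\infty$ on $k\ge0$, and forward from $-\infty$ on $k\le0$. Then solve for $\vartheta$ outward from $\vartheta_0=\theta-\pi$. In these directions every multiplier is at most $1$, and at most $1-h/2$ when $|k|h\ge1$. The solution operators are thus bounded in the supremum norm, uniformly in $h$. The equation for $y$ has a unique bounded solution on $\mathbb Z$, because $B$ is hyperbolic.

For small $\varrho$, $\Theta$ and $\varepsilon$, the contraction principle gives existence, uniqueness and the stated dependence on parameters. The same argument near $P_0$ and $P_1$, with weights $(1+h/2)^{|k|}$, gives convergence. ∎

**Remark 1.** These constructions commute with affine changes of coordinates. If $F$ is a product and $e_\pm$ are tangent to a two-dimensional factor, then $\{y=0\}$ is that factor. By uniqueness, the coefficients $b_0,b_\pm$, the points $P_i$ and, when defined, the function $D$ are those of the factor. For $d=1$, passing to an iterate of order prime to $\ell$ replaces $G$ by its iterate, and does not affect nondegeneracy.

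We use two results on $C^2$ surface diffeomorphisms. By Burns and Weiss [17], if the stable and unstable curves of a hyperbolic periodic point cross topologically, there is an invariant set of positive entropy near the orbits involved. By Katok [18], every neighborhood of a compact invariant set of positive entropy contains a horseshoe.

**Lemma 4.** *If $F$ is real and $D\not\equiv0$, then $F$ has a horseshoe.*

*Proof.* Take a $C^{\ell+2}$ local center manifold of the origin, depending smoothly on the real parameters. It is a disc on which $F$ preserves an area form. It agrees with the image of $\Psi$ through order $\ell$, so in scaled coordinates it is a graph $y=O(\varepsilon)$ in the $C^1$ norm.

The contraction argument of Lemma 3 needs only $C^1$ bounds, so it applies inside this disc. It gives graphs $J=J^-(\theta)$ in $W^u(P_0)$ and $J=J^+(\theta)$ in $W^s(P_1)$, for real $\theta$ near $\pi$. If they agreed on an interval, the half-orbits would join to full orbits. Uniqueness would give $D=0$ on that interval, and hence $D\equiv0$. So they agree on no interval.

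We claim that $J^+-J^-$ takes both signs. Let $\Lambda$ be a primitive of the area form, and write $F^*\Lambda-\Lambda=dS$. Then
$$\Phi^*\Lambda-\Lambda=d\sum_{j=0}^{\ell-1}S\circ F^j.$$
The sum has the same value at $P_0$ and $P_1$, since they lie on one $\ell$-periodic orbit. Hence $\int_{\Phi(c)}\Lambda=\int_c\Lambda$ for every path $c$ from $P_0$ to $P_1$.

Let $c$ follow $W^u(P_0)$, pass vertically from one graph to the other, and then follow $W^s(P_1)$. If the graphs meet near $\pi$, pass at a meeting point. The cycle $\Phi(c)-c$ bounds the region between the graphs over one step of $\Phi$. Its signed area is zero, which proves the claim.

Thus $W^u(P_0)$ crosses $W^s(F^jP_0)$ topologically, where $F^jP_0=P_1$. Iterates of an arc crossing a stable curve run along any prescribed compact arc of the corresponding unstable curve. Crossings can therefore be chained, and after $\ell$ steps $W^u(P_0)$ crosses $W^s(P_0)$. By [17, 18], the disc contains a horseshoe. It is hyperbolic in the full space, because the center manifold is normally hyperbolic. ∎

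The next lemma is a case of Ushiki's theorem [16]. We include its short proof.

**Lemma 5.** *If $d=1$ and $F$ extends to a holomorphic automorphism of $\mathbb C^2$, then $D\not\equiv0$.*

*Proof.* The complex curves $W^u(P_0)$ and $W^s(P_1)$ are injectively immersed copies of $\mathbb C$. If $D\equiv0$, they share a germ. Glue them along all common germs. The result is Hausdorff by the identity theorem, so it is a connected Riemann surface. It contains $\mathbb C$ as a proper open subset, since $P_1\notin W^u(P_0)$. By uniformization it is the Riemann sphere. But it has a nonconstant holomorphic map to $\mathbb C^2$, which is impossible. ∎

## 4 A Forced Oscillator

Write $\langle\cdot\rangle$ for the mean over a period $2\pi$. Consider
$$v''+\nu^2\big(\chi_\mu(\tau)e^{v}-1\big)=0,\qquad \chi_\mu(\tau):=\frac{e^{\mu\cos\tau}}{\langle e^{\mu\cos\tau}\rangle}. \tag{7}$$
Let $g_{\nu,\mu}$ be its period map from $\tau=-\pi/2$ to $\tau=3\pi/2$.

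As $\mu\to+\infty$, the weight $\chi_\mu$ concentrates at $\tau=0$. Outside a short interval about $0$ its mass tends to zero. Inside that interval, $v$ varies by at most a constant times the length. The integral form of (7) thus shows that $g_{\nu,\mu}$ converges, locally uniformly in $(\nu,v,v')\in\mathbb C^3$, to a map $g_{\nu,\infty}$.

The limit consists of two affine flights $v''=\nu^2$, separated by the kick $v'\mapsto v'-2\pi\nu^2e^v$. It is an automorphism of $\mathbb C^2$. In terms of $v_k:=v(2\pi k)$, it is affinely conjugate to the recurrence
$$v_{k+1}-2v_k+v_{k-1}=-C(e^{v_k}-1),\qquad C=4\pi^2\nu^2. \tag{8}$$

We first show that a fixed point can be followed to this limit without changing its eigenvalues.

**Lemma 6.** *There are real analytic functions $\nu(\beta,\mu)$ and $o(\beta,\mu)$ on $(0,\frac12)\times\mathbb R$ such that the following items hold:*

1. *The point $o(\beta,\mu)$ is fixed by $g:=g_{\nu(\beta,\mu),\mu}$ and has eigenvalues $e^{\pm2\pi \mathrm i\beta}$.*
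2. *$\nu(\beta,0)=\beta$ and $o(\beta,0)=0$.*
3. *As $\mu\to+\infty$, $\nu(\beta,\mu)\to\sin(\pi\beta)/\pi$, and $o(\beta,\mu)$ tends to the fixed point $v_k\equiv0$ of (8). The convergence is uniform for $\beta$ in a complex disc about any given point of $(0,\frac12)$.*

*Proof.* For a $2\pi$-periodic solution $v$, put $Q:=\nu^2\chi_\mu e^v$. Let $\beta$ be the rotation number of $y''+Qy=0$, so that its solutions have $2\beta$ zeros per period on average. Let $\mathcal S$ be the set of triples $(\nu,\mu,v)$ with $\nu>0$ and $0<\beta<\frac12$. The multipliers are then $e^{\pm2\pi \mathrm i\beta}\ne1$, so $\mathcal S$ is an analytic surface with local coordinates $(\nu,\mu)$.

Consecutive zeros of a nontrivial solution $y$ are more than $2\pi$ apart. Otherwise its Prüfer angle would gain at least $k\pi$ in $k$ periods, giving $\beta\ge\frac12$.

*Monotonicity.* The periodic function $\eta:=\partial(v+\ln\nu^2)/\partial(\nu^2)$ solves $\eta''+Q\eta=1$. It is positive somewhere, since $\langle Q\eta\rangle=1$. Suppose it has a zero. Then it is positive between two zeros $\tau_0<\tau_1\le\tau_0+2\pi$. Choose a solution $y>0$ on $[\tau_0,\tau_1]$. Integration by parts gives the contradiction
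$$0<\int_{\tau_0}^{\tau_1}y=y(\tau_1)\eta'(\tau_1)-y(\tau_0)\eta'(\tau_0)\le0.$$
So $\partial Q/\partial(\nu^2)=Q\eta>0$. The first variation of $\beta$ is a positive multiple of $\int\delta Q\,|y|^2$, with $y$ a Floquet solution. Hence $\partial\beta/\partial\nu>0$, and $(\beta,\mu):\mathcal S\to(0,\frac12)\times\mathbb R$ is a local diffeomorphism.

*Properness.* The spacing of zeros gives $\int Q\varphi^2<\int\varphi'^2$ for $\varphi=\sin\frac{\tau-\tau_0}2$ on $[\tau_0,\tau_0+2\pi]$. Add these inequalities for $\tau_0=0$ and $\tau_0=\pi$. Since $\langle Q\rangle=\nu^2$ by (7), we get $\nu<\frac12$.

Also, $\langle\chi_\mu e^v\rangle=\langle\chi_\mu\rangle=1$, so $v$ has a zero, and $\int_0^{2\pi}|v''|\le4\pi\nu^2$. Thus $v$ and $v'$ are bounded independently of $\mu$. Finally, $\nu\to0$ forces $\beta\to0$.

The local diffeomorphism is therefore proper, and hence a covering. Its sheet through $\mu=0$, $v=0$ gives items 1 and 2.

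The only real fixed point of (8) is $0$, and its trace is $2-C$. With the bounds above, this identifies the limits in item 3. At the limit, the fixed point and trace equations are nondegenerate in $(o,\nu)$. The holomorphic implicit function theorem gives the uniform convergence on a disc. ∎

**Lemma 7.** *Let $\ell\ge5$ be prime and $\beta_0\in(0,\frac12)\cap\ell^{-1}\mathbb Z$. The resonance of (8) at $C=4\sin^2(\pi\beta_0)$ is nondegenerate.*

The proof is in the Appendix. We can now state what is needed from the oscillator.

**Lemma 8.** *Let $\ell$ and $\beta_0$ be as in Lemma 7, and let $N$ be prime to $\ell$. Consider $F=g^{2N}$ at $o(\beta,\mu)$, with parameters $\sigma=\mu$ and $\delta=4\pi N(\beta-\beta_0)$.*

1. *The resonance is nondegenerate for all but finitely many $\mu\ge0$.*
2. *Let $\mu_0\ge0$ be a nondegenerate value. For every choice of normalized eigenvectors and every small $\varepsilon$, the function $D$ does not vanish identically near $(\theta,\mu)=(\pi,\mu_0)$.*

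*Proof.* By Lemmas 6 and 7 and Remark 1, the resonance is nondegenerate for all large $\mu$. Analyticity gives item 1.

Join $\mu_0$ to $+\infty$ along the real axis, with small complex detours around the degenerate values. Including its endpoint, this path gives a compact family of nondegenerate resonances. So for every small $\varepsilon$, the function $D$ is defined along the whole path. It is holomorphic near each finite point and continuous at $\infty$. If it vanished identically near $\mu_0$, it would vanish at $\mu=\infty$, contradicting Lemma 5. ∎

## 5 From the Oscillator to Almost Every Game

### 5.1 A deformation of the game

Apart from a null set of pairs $(A,z)$, the largest frequency in (2) is simple. After rescaling time, we may assume that $\omega_0=1$ and $\omega:=(\omega_1,\dots,\omega_d)\in(0,1)^d$. After interchanging two strategies if necessary, $\det R=1$.

We parameterize $R$ redundantly by $s>0$, $\rho\in\mathbb R_{>0}^{n-1}$ and a skew-symmetric matrix $Y$ of size $n-1$. Label the first $2m$ indices by $q_0,p_0,\dots,q_d,p_d$. Let $r$ be the unit vector in the direction of $\tilde r$, where
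$$\tilde r_{q_j}=s^{10}\rho_{q_j},\qquad \tilde r_{p_j}=s^8\omega_j\rho_{p_j}\qquad(1\le j\le d),$$
$\tilde r_n=1$, and $\tilde r_i=s^3\rho_i$ for every other index.

Form $X$ from $Y$ by multiplying the entries $(p_j,p_0)$ and $(p_0,p_j)$, $j\ge1$, by $s$, and all other entries by $s^3$. Set
$$R:=\Big(\mathrm{Id}+2re_n^\top-\frac{(r+e_n)(r+e_n)^\top}{1+r_n}\Big)\operatorname{diag}(e^X,1). \tag{9}$$
The first factor is a rotation taking the basis vector $e_n$ to $r$. For each $s>0$, formula (9) therefore gives every $R\in SO(n)$ with positive last column.

Introduce an amplitude $a>0$, and put $\kappa:=as^{10}$ and $\xi:=(\rho,Y,a)$. Rescale the variables, keeping their names, by
$$u=\kappa\,(s^{-2}q_0,s^{-2}p_0,q_1,p_1,\dots,q_d,p_d),\qquad \hat H:=\kappa^{-2}H.$$
Let $f$ be the return map to $\{q_0=0,\ p_0>0\}$ on the level $s^4\hat H=\frac12$, that is, $H=a^2s^{16}/2$. We use the coordinates $(q_j,p_j)_{j\ge1}$, near $0$.

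**Lemma 9.** *For small $a$, locally uniformly in the other parameters, $f$ is symplectic and analytic in all variables and parameters, including at $s=0$ and $a=0$. Moreover:*

1. *At $a=0$, it is linear, with eigenvalues $e^{\pm2\pi \mathrm i\omega_j}$.*
2. *At $s=0$ and $a\ne0$, it is a product of $d$ planar maps. The $j$-th factor is affinely conjugate to $g^2_{\omega_j/2,\,\mu_j}$, where*
$$\mu_j=\mu_j(\xi):=\frac{a^2Y_j^2}{8\rho_{q_j}\rho_{p_j}},\qquad Y_j:=Y_{p_jp_0}.$$

*Proof.* Let $\mathcal N(\lambda,y):=\sum_{k\ge3}\lambda^{k-2}y^k/k!$ and $y:=Wu/\kappa$. Since $W^\top W=\mathrm{Id}$ and $W^\top r=0$,
$$\kappa^{-2}(e^H-1)=\frac{|u|^2}{2\kappa^2}+\sum_i\mathcal N(\kappa/r_i,\,y_i).$$
As $s\to0$, this expression differs from $\hat H$ by $O(s^{12})$. The first factor of (9) is $\mathrm{Id}+O(s^3)$. For $j\ge1$ we therefore have
$$\begin{aligned}
y_{q_j}&=q_j+O(s), & \kappa/r_{q_j}&=a/\rho_{q_j}+O(s^6),\\
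y_{p_j}&=p_j+Y_jp_0/s+O(s), & \kappa/r_{p_j}&=as^2/(\omega_j\rho_{p_j})+O(s^8).
\end{aligned}$$
For every other index, $y_i=O(s^{-2})$ and $\kappa/r_i=O(s^7)$. It follows that
$$\hat H=\frac{q_0^2+p_0^2}{2s^4}+\frac{P(s,p_0)}s+\sum_{j=1}^d\Big(\frac{p_j^2}2+\frac{e^{\lambda_jq_j}-1-\lambda_jq_j}{\lambda_j^2}+c_jp_0^2p_j\Big)+O(s). \tag{10}$$
Here $P$ is a polynomial, $\lambda_j=a/\rho_{q_j}$, $c_j=aY_j^2/(2\omega_j\rho_{p_j})$, and the remainder is analytic.

The vector field is $s^4\mathbb J\nabla\hat H$ in the pair $(q_0,p_0)$, and $\omega_j\mathbb J\nabla\hat H$ in the pair $(q_j,p_j)$. By (10), it extends analytically to $s=0$, as does the integral $s^4\hat H$. At $a=0$ the field is linear, with frequencies $1,\omega_1,\dots,\omega_d$. This gives analyticity and item 1. The map $f$ preserves $\sum_{j\ge1}\omega_j^{-1}dq_j\wedge dp_j$ for $s\ne0$, and by continuity for $s=0$.

At $s=0$, we have $p_0=\cos t$, and the other pairs decouple. The function $y=\lambda_jq_j$ satisfies
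$$\ddot y+\omega_j^2(e^y-1)=-4\mu_j\sin2t.$$
The substitution $\tau=2t-\pi/2$, $y=v+\ln\chi_{\mu_j}(\tau)$ gives (7) with $\nu=\omega_j/2$. One return takes two periods of (7). ∎

### 5.2 Periodic orbits along the deformation

Suppose that item 1 of Theorem 1 fails. Then, for some $E_0>0$, the pairs $(A,z)$ with no horseshoe in any $\Sigma_{z,E}$, $E<E_0$, form a set of positive measure. This set is closed, because horseshoes persist. It is also invariant under time rescaling and relabeling. By Sard's theorem, its preimage $Z$ in the parameters $(s,\rho,Y,\omega)$ has positive measure.

Discard a null set so that every neighborhood of a point of $Z$ meets $Z$ in positive measure. Define
$$\hat Z:=\{(s,\xi,\omega)\mid (s,\rho,Y,\omega)\in Z,\ a>0,\ a^2s^{16}/2<E_0\}.$$
Near each of its points, $\hat Z$ is the product of $Z$ with an interval of amplitudes. For parameters in $\hat Z$, the map $f$ has no horseshoe.

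We now define families of periodic points joining $\hat Z$ to $s=0$. For $0\le k<d$, a *link of depth $k$* consists of:

- a simply connected domain $U\subset\mathbb C$ containing $0$ and an open interval $S\subset(0,\infty)$;
- a polydisc $V$ with real center and coordinates $(\xi,\varepsilon_1,\dots,\varepsilon_k,\alpha_{k+1},\dots,\alpha_d)$;
- an integer $N\ge1$ and holomorphic maps $\omega$ and $\mathbf o$ on $U\times V$, where $\mathbf o$ is a fixed point of $f^N$ for the parameters $(s,\xi,\omega)$.

These data must satisfy three conditions.

**(L1)** The map from $U\times V$ to $(s,\xi,\omega)$ is locally biholomorphic. On the real locus $S\times V_{\mathbb R}$, both $\omega$ and $\mathbf o$ are real, and the image of this locus meets $\hat Z$.

**(L2)** The derivative $Df^N(\mathbf o)$ has $2k$ eigenvalues off the unit circle. Its remaining eigenvalues are $e^{\pm2\pi \mathrm iN\alpha_j}$, $j>k$.

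**(L3)** At $s=0$ and for $j>k$, we have $\omega_j=2\nu(\alpha_j/2,\mu_j)$, and the $j$-th component of $\mathbf o$ corresponds to $o(\alpha_j/2,\mu_j)$.

We also write $\hat Z$ for its preimage in the real locus. By (L1), differentiation in $a$ at fixed $(s,\rho,Y,\omega)$ lifts to a holomorphic vector field $\partial$ on $U\times V$.

**Lemma 10.** *There is a link of depth $0$.*

*Proof.* Choose $(s_0,\rho,Y,\omega)\in Z$ such that the $2d$ numbers $e^{\pm2\pi \mathrm i\omega_j}$ are distinct. By Lemma 9, the fixed point $0$ at $a=0$ continues holomorphically to small $a$, for $s$ in a complex neighborhood of $[0,s_0]$. Its eigenvalues are $e^{\pm2\pi \mathrm i\alpha_j}$, with $\alpha=\omega+O(a)$. We can thus use $\alpha$ as a coordinate in place of $\omega$.

Take $N=1$, and center $V$ at a point of $\hat Z$ with small $a>0$. Condition (L3) follows from Lemmas 6 and 9 and local uniqueness of the fixed point. ∎

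**Lemma 11.** *A link of depth $k$ can be restricted so that the following items hold:*

1. *At the center of $V$, $\alpha_{k+1}=2\beta_0$, where $\beta_0\in\ell^{-1}\mathbb Z$ and $\ell\ge5$ is a prime not dividing $N$.*
2. *Put $\delta:=2\pi N(\alpha_{k+1}-2\beta_0)$, and let $\sigma\in U\times V'$ collect the remaining coordinates. Then $F=f^N$ has a nondegenerate resonance at $\mathbf o$ for all $\sigma$ in the closure of $U\times V'$. The numbers $e^{\pm2\pi \mathrm iN\ell\alpha_j}$, $j>k+1$, are distinct there.*
3. *The set $\hat Z$ contains points $(\sigma,\delta(\sigma,\varepsilon))$ with $\varepsilon>0$ arbitrarily small and with $V'$-component arbitrarily close to the center.*

*Proof.* By Lemma 6, $\nu(\beta,\cdot)$ is not constant, since $\beta\ne\sin(\pi\beta)/\pi$. Applying $\partial$ to the identity in (L3) shows that $\partial\alpha_{k+1}\not\equiv0$ at $s=0$. Hence $\partial\alpha_{k+1}\ne0$ almost everywhere on the real locus, and so at some point of $\hat Z$.

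Move this point slightly along $\partial$. It stays in $\hat Z$, and we can reach a value $\alpha_{k+1}=2\beta_0$ as in item 1.

The hyperplane $\Pi:=\{\alpha_{k+1}=2\beta_0\}$ is transverse to $\partial$ there. By the product structure of $\hat Z$, the set $\hat Z\cap\Pi$ has positive measure in the real part of $\Pi$. Recenter at one of its density points where $1,\alpha_{k+2},\dots,\alpha_d$ are rationally independent. After shrinking the domains, the eigenvalue assumptions of Section 3.1 and of item 2 hold.

At $s=0$, the resonance is nondegenerate unless $\mu_{k+1}$ lies in a discrete set. This follows from (L3), Remark 1 and Lemma 8. The degenerate parameters therefore form a proper analytic subset of $U\times V'$.

We can now recenter at a point $(s_0,\sigma_0')\in\hat Z\cap\Pi$ such that both $(s_0,\sigma'_0)$ and $(0,\sigma'_0)$ are nondegenerate. The degenerate points of $U\times\{\sigma'_0\}$ are isolated. Replace $U$ by a thin simply connected neighborhood of an arc from $s_0$ to $0$ that avoids them, and shrink $S$ and $V$. This gives item 2. The normalized eigenvectors extend holomorphically over $U\times V$, and we choose them conjugate on the real locus.

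By (5), the map $(\sigma,\varepsilon)\mapsto(\sigma,\delta(\sigma,\varepsilon))$, for real $\sigma$ and small $\varepsilon>0$, is a diffeomorphism onto a one-sided neighborhood of $\Pi$. The integral curve of $\partial$ through $(s_0,\sigma_0')$ lies locally in $\hat Z$ and crosses $\Pi$. This gives item 3. ∎

**Lemma 12.** *If there is a link of depth $k<d-1$, then there is one of depth $k+1$.*

*Proof.* Restrict the link as in Lemma 11, and impose (5). Replace $N$ by $N\ell$, and $\mathbf o$ by the point $P_0$ of Lemma 2. For small $\varepsilon$, this point has $2k+2$ eigenvalues off the unit circle.

Its remaining eigenvalues are simple and come in reciprocal pairs. Write them as $e^{\pm2\pi \mathrm iN\ell\alpha_j'}$, $j>k+1$. Here $\alpha'_j$ is holomorphic, and $\alpha'_j=\alpha_j+o(1)$ uniformly on $U\times V'$. By Cauchy's estimates and the inverse function theorem, the $\alpha_j'$ can replace the $\alpha_j$ as coordinates on a smaller fixed polydisc, for all $s\in U$.

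Center the new link at a point supplied by item 3 of Lemma 11. Let $\varepsilon_{k+1}:=\varepsilon$ range over a small complex disc about its value there. The point $P_0$ extends holomorphically to this disc, because it is a nondegenerate fixed point. This gives (L2).

The new coordinates are locally biholomorphic to the old ones, since the derivative of (5) in $\varepsilon$ is nonzero. On the real locus, $P_0$ is real by uniqueness. The $\alpha'_j$ are real there, because simple eigenvalues of real symplectic matrices cannot leave the unit circle. This gives (L1).

At $s=0$, Remark 1 shows that $P_0$ differs from $\mathbf o$ only in the factor $k+1$. Thus $\alpha_j'=\alpha_j$ there, and (L3) is inherited. ∎

### 5.3 Proof of Theorem 1

We continue to suppose that item 1 fails. By Lemmas 10 and 12, there is a link of depth $d-1$. Restrict it as in Lemma 11. Now $B$ is hyperbolic, so for each small $\varepsilon$, Lemma 3 defines a holomorphic function $D$ on $\Theta\times U\times V'$.

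Every neighborhood of a point of $\hat Z$ meets $\hat Z$ in positive measure. Apply item 3 of Lemma 11 and Fubini's theorem. There are then arbitrarily small $\varepsilon$ such that $(\sigma,\delta(\sigma,\varepsilon))\in\hat Z$ for a set of real $\sigma$ of positive measure.

For these $\sigma$ there is no horseshoe, so $D(\cdot\,,\sigma)\equiv0$ by Lemma 4. A holomorphic function that vanishes on a real set of positive measure vanishes identically. Hence $D\equiv0$ on $\Theta\times U\times V'$.

Now set $s=0$. By (L3), Lemma 9 and Remark 1, $D$ becomes the splitting function of $g^{2N}$ with $\mu=\mu_d(\xi)$. As $\xi$ varies, $\mu$ covers a neighborhood of a nondegenerate nonnegative value. For small $\varepsilon$ this contradicts Lemma 8, and the first assertion of item 1 follows.

The second assertion holds because the equilibria so obtained are dense in $K$, and $\Sigma_{z,E}$ shrinks to $z$. For item 2, persistence of horseshoes shows that the pairs $(A,z)$ having one form an open set. Its projection to $\mathcal M_{n,m}$ is open, and has full measure by item 1. ∎

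### 5.4 Two populations

For an $n_1\times n_2$ payoff matrix $M$, consider
$$\dot x_i=x_i\big((My)_i-x^\top My\big),\qquad \dot y_j=-y_j\big((M^\top x)_j-x^\top My\big). \tag{11}$$
Subtracting the value of the game from all entries does not change (11). After this subtraction, the interior equilibria are the pairs of positive probability vectors $(z',z'')$ with $M^\top z'=0$ and $Mz''=0$.

**Theorem 3.** *Let $2\le m<\min(n_1,n_2)$. For almost every $M$ of rank $m$ with positive left and right null vectors, every neighborhood of every interior equilibrium of (11) contains a horseshoe. The horseshoe lies in an energy level of an invariant $2m$-dimensional leaf.*

*Proof.* Put $r'=\sqrt{z'}$ and $r''=\sqrt{z''}$. A singular value decomposition gives
$$D_{r'}MD_{r''}=W'\operatorname{diag}(\omega_0,\dots,\omega_d)W''^\top,$$
where $W'$ and $W''$ are the first $m$ columns of orthogonal matrices $R'$ and $R''$ with last columns $r'$ and $r''$.

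Define $x(q),H'(q)$ and $y(p),H''(p)$ as in Lemma 1. On the resulting leaf, (11) becomes $\dot u=\Omega\nabla(H'+H'')$.

Apply (9) separately to $R'$, whose first indices are the $q_j$, and to $R''$, whose first indices are the $p_j$. The only entries of $X$ of order $s$ join $p_j$ to $p_0$, so they all belong to $R''$. Expansion (10) is therefore unchanged, and Lemma 9 holds. Sections 5.2 and 5.3 use the game only through that lemma and the surjectivity of the parameterization, so they apply as written. ∎

Taking $n_1=n_2=m+1\ge3$ covers almost every square zero-sum game of that size with a fully mixed equilibrium.

## 6 Conclusion and Outlook

For almost every coexistent conservative game, the rank of the payoff matrix decides the behavior near equilibrium. Rank two, the only nontrivial case with at most four strategies, gives periodic motion. Rank four or more, the typical case from five strategies on, gives horseshoes arbitrarily close to every interior equilibrium.

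Our argument does not identify the exceptional matrices, and it gives no lower bound on the entropy. It also leaves out digraphs with missing edges, which correspond to null sets of matrices. A natural next step is to determine which of those digraphs are chaotic for almost every coexistent choice of weights.

## Appendix: Proof of Lemma 7

Put $\zeta=e^{2\pi \mathrm i\beta_0}$, so that $C=2-\zeta-\zeta^{-1}$. Scale the eigenvectors so that the coordinate $v$ of $\Psi$ is $v=w_++w_-+O_2$. By (8),
$$v\circ G+v\circ G^{-1}-2v=-C(e^v-1)+O_{\ell+1}. \tag{12}$$

*The coefficient $b_0$.* In degree two, (12) shows that $w_\pm^2$ has coefficient $1/(2(3-C))$ in $v$, and that $w_+w_-$ has coefficient $-1$. Comparing coefficients of $w_+^2w_-$ then gives
$$\mathrm i(\zeta-\zeta^{-1})b_0=\frac{C(2-C)}{2(3-C)}.$$
Since $\ell\ge5$ is prime, $C\notin\{0,2,3\}$. Thus $b_0\neq0$.

*The coefficients $b_\pm$.* Write $v(w,0)=\sum_{k\ge1}c_kw^k$, with $c_1=1$. Let $E_k$ be the coefficient of $w^k$ in $e^v-1-v$. It is a polynomial in $c_1,\dots,c_{k-1}$ over $\mathbb Z[1/k!]$. By (3), up to $O_\ell$,
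$$G(w,0)=(\zeta w,\ b_+w^{\ell-1}),\qquad G^{-1}(w,0)=(\zeta^{-1}w,\ -\zeta^2b_+w^{\ell-1}).$$
So (12) gives
$$\big(\zeta^{1-k}(1+\zeta+\dots+\zeta^{k-1})^2-1\big)c_k=E_k\qquad(2\le k\le\ell-2), \tag{13}$$
and $(1-\zeta^2)b_+=-CE_{\ell-1}$. It remains to show that $E_{\ell-1}\ne0$.

Work in the localization of $\mathbb Z[\zeta]$ at the prime $(1-\zeta)$, whose residue field is $\mathbb F_\ell$. The factor in (13) reduces to $k^2-1$, which is a unit for $2\le k\le\ell-2$.

Let $\tilde v=\sum\tilde c_kw^k$ be the series with rational coefficients defined by $\tilde c_1=1$ and $(k^2-1)\tilde c_k=\tilde E_k$ for all $k\ge2$. Here $\tilde E_k$ is formed from $\tilde v$ as $E_k$ is from $v$. By induction, $c_k$ and $\tilde c_k$ are integral and congruent for $k\le\ell-2$. Hence $E_{\ell-1}\equiv\tilde E_{\ell-1}$.

The series $\tilde v$ solves $(w\partial_w)^2\tilde v=e^{\tilde v}-1$, and therefore
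$$\tfrac12(w\partial_w\tilde v)^2=e^{\tilde v}-1-\tilde v.$$
Compare the coefficients of $w^\ell$. Up to rationals with denominator prime to $\ell$, the left side gives $(\ell-1)\tilde c_{\ell-1}$ and the right side gives $\tilde c_{\ell-1}+1/\ell!$. Consequently,
$$\tilde E_{\ell-1}=\ell(\ell-2)\tilde c_{\ell-1}\equiv\frac1{(\ell-1)!}\not\equiv0\pmod\ell.$$
Thus $b_+\ne0$. Replacing $\zeta$ by $\zeta^{-1}$ gives $b_-\ne0$. ∎
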